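# Characterizing the Distributions Whose Projections Are Mixtures of Two Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

Every one-dimensional projection of a mixture of two Gaussians is again such a mixture, and this fact underlies the learning algorithm of Kalai, Moitra and Valiant. We ask which other distributions share this property, and answer the question completely, up to the addition of Gaussian noise. There are exactly two further families. One is built from the square root of a positive quartic form, and the other from the square root of a positive quadratic form.

For any number $k$ of components, we show that univariate mixtures with polynomial moments and non-colliding components become the projections of a single density once enough noise is added. With equal weights and a common spherical variance, the possible means are exactly the roots of hyperbolic polynomials. In $n$ dimensions, all projections can have $O(n)$ components while the distribution is far from every mixture of $2^{cn}$ Gaussians. Planes behave differently from lines: if a distribution is not a mixture of $k$ Gaussians, then almost surely neither is its projection onto one random plane.

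## 1 Introduction

A random vector $X\in\mathbf R^n$ is Gaussian if and only if every projection $u\cdot X$ is Gaussian. Call a mixture of at most $k$ possibly degenerate Gaussians a *$k$-mixture*, and call $X$ *$k$-sliced* if every $u\cdot X$ is a $k$-mixture. Every $k$-mixture is $k$-sliced. Kalai, Moitra and Valiant [8] learn a 2-mixture by solving univariate problems in many directions, matching the components across directions, and solving for the means and covariances.

Suppose that all the univariate fits are perfect. What have we learned about $X$? It need not be a mixture. With $r=|x|$, the density
$$(2\pi)^{-3/2}e^{-(r^2+1)/2}\Big(\cosh r-\frac{\sinh r}{r}\Big)\tag{1}$$
on $\mathbf R^3$ projects to $\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$ along every unit vector, yet it vanishes at the origin. In this paper we determine all the ways in which this can happen for two components.

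### 1.1 Brief history

Cramér and Wold [2] showed that a distribution is determined by its projections. Following [8], low-dimensional projections were used to learn $k$-mixtures [1, 11] and to obtain optimal rates for two components [5]. The closest identifiability result is that of Fraiman, Moreno and Ransford [4], who show that finitely many fixed lines distinguish any two $k$-mixtures. All of these works assume that $X$ is a mixture.

Converse questions have been studied for other families. For instance, Marcus [10] found non-stable laws whose projections are all stable. Example (1) is an instance of the classical description of the marginals of spherically symmetric laws (see Eaton [3]). We know of no earlier classification for Gaussian mixtures.

A related object is the Wigner distribution of Hermitian matrices $A_1,\dots,A_n$, whose projections are the spectral measures of $\sum u_iA_i$. Schwonnek and Werner [12] show that, in a state of full rank, it is positive only when the matrices commute. They smooth it by a Gaussian in order to plot it. Theorem 3 shows that, for the normalized trace, an explicit amount of smoothing makes it positive.

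### 1.2 Main results

Write $M(u)=\mathrm E\,e^{u\cdot X}$ for the moment generating function (MGF). Two observations fix the form that a classification must take.

1. Adding an independent Gaussian keeps $X$ $k$-sliced. It multiplies $M$ by $e^{\ell+q}$, where $\ell$ is a linear form and $q$ a quadratic form.
2. Linear images of $k$-sliced vectors are $k$-sliced. Taking one replaces $M(u)$ by $M(Au)$.

Define the entire function
$$\Psi(p,\sigma)=\cosh\sqrt p+\sigma\,\frac{\sinh\sqrt p}{\sqrt p}.$$

**Definition 1.** A function $N$ on $\mathbf R^d$ has *type I* if $N=\Psi(P,S)$, where $P$ is a quartic form, $S$ is a quadratic form, and
$$P(u)>0,\qquad -\sqrt{P(u)}<S(u)\le\sqrt{P(u)}\qquad\text{for all }u\ne0 .$$
It has *type II* if $d\ge2$ and $N=\Psi\big((\kappa+L)^2Q,\ (\kappa+L)S\big)$, where $Q$ is a positive definite quadratic form, $L$ and $S$ are linear forms, $\kappa\in\{0,1\}$, $\kappa+L\not\equiv0$, and
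$$S(u)\le\sqrt{Q(u)}\quad\text{for all }u\neq0,\quad\text{with }L(u)>0\text{ whenever equality holds.}$$

**Theorem 1.**

*(a) If $X\in\mathbf R^n$ is 2-sliced, then either $X$ is a 2-mixture, or $M(u)=e^{\ell(u)+q(u)}N(Au)$ with $A:\mathbf R^n\to\mathbf R^d$ linear and onto and $N$ of type I or II.*

*(b) Conversely, for any such $\ell,q,A,N$ and all large $t$, the function $e^{\ell(u)+q(u)+t|u|^2/2}N(Au)$ is the MGF of a 2-sliced distribution.*

*(c) This distribution is a finite Gaussian mixture only if $N$ has type I with $P=B^2$ and $S=\omega B$, for a quadratic form $B$ and a constant $\omega$.*

When $A$ is the identity, the two components in direction $u$ are as follows.

| | weights | means | variances |
|---|---|---|---|
| Type I | $\frac12(1\pm S/\sqrt P)$ | $\ell$ | $2q\pm2\sqrt P$ |
| Type II | $\frac12(1\pm S/\sqrt Q)$ | $\ell\pm\kappa\sqrt Q$ | $2q\pm2L\sqrt Q$ |

The inequalities in Definition 1 say that only the strictly narrower component may have weight zero. Example (1) has type II. Type I has $\Theta(n^4)$ parameters, compared with $\Theta(n^2)$ for 2-mixtures. Its components can be matched by variance over the whole sphere, so a successful matching does not certify a mixture.

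For general $k$, call a family $(G_u)_{u\in\mathbf R^n}$ of univariate $k$-mixtures *consistent* if, for each $j$, the $j$th moment of $G_u$ is a form of degree $j$ in $u$. These are the classical moment conditions for the Radon transform [6], and projections must satisfy them. They say nothing about positivity.

**Theorem 2.** *Let $(G_u)$ be consistent, let $t$ be sufficiently large, and put $G_u^t=G_u*\mathcal N(0,t|u|^2)$.*

*(a) If $G_u$ has exactly $k$ distinct components for every $u\ne0$, then the $G^t_u$ are the projections of a probability density.*

*(b) Without that assumption, the same holds for $(1-\epsilon)G_u^t+\epsilon\,\mathcal N(0,2t|u|^2)$, where $\epsilon=e^{-t/5}$.*

For equal weights and variances we can allow collisions and bound the noise explicitly. Let $Z\sim\mathcal N(0,I_n)$.

**Theorem 3.** *Let $\lambda_1(u),\dots,\lambda_k(u)$ be real numbers for each $u\in\mathbf R^n$. The mixtures $\frac1k\sum_i\mathcal N(\lambda_i(u),t|u|^2)$ are the projections of a distribution, for some $t>0$, if and only if $h(T,u)=\prod_i(T-\lambda_i(u))$ is a homogeneous polynomial in $(T,u)$. In that case every positive*
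$$t\ge\tfrac12\,\mathrm E\max_i\lambda_i(Z)^2$$
*works. The distribution is a finite Gaussian mixture if and only if $h$ is a product of linear forms.*

Real-rooted forms such as $h$ are called *hyperbolic*. An example is $\det(TI-\sum u_iA_i)$ for Hermitian $A_i$.

The next theorem gives two conditions that do force a true mixture.

**Theorem 4.** *A random vector $X\in\mathbf R^n$ is a $k$-mixture if either of the following holds.*

*(a) The pair $(u\cdot X,u'\cdot X)$ is a $k$-mixture for all $(u,u')$ in a non-null subset of $\mathbf R^{2n}$.*

*(b) There are pairwise distinct $w_1,\dots,w_k>0$ such that, for all $u$ in a non-null set, $u\cdot X$ is a mixture of $k$ distinct Gaussians with these weights.*

Finally, sliced distributions need not be close to mixtures.

**Theorem 5.** *There are $c,C>0$ such that, for all large $n$, some $Cn$-sliced distribution on $\mathbf R^n$ has statistical distance at least $1-2^{-cn}$ from every mixture of at most $2^{cn}$ Gaussians.*

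### 1.3 Outline of the Analysis

We assume nothing about how the components of $u\cdot X$ depend on $u$. A Galois argument shows that they are algebraic functions of $u$, and that symmetric functions of the means and variances are polynomials (Lemma 9). This gives Theorem 4. For two components, unique factorization then leaves two candidate formulas. It remains to decide which candidates are positive.

#### 1.3.1 Creating positivity

After convolution by a wide Gaussian, a candidate density is an average of the MGF over imaginary displacements. Far from the origin, each component contributes through its own saddle point, and the dominant contributions are positive (Lemma 10).

#### 1.3.2 Obstructions to positivity

Suppose that the two components collide in direction $u_0$. Tilting the distribution far along $u_0$ pulls them apart in the transverse directions, while the added noise keeps its size. Negative mass between them is then exposed (Lemmas 11 and 12). Convexity of $\log M$ restricts where a weight may vanish (Lemma 13). The candidates that survive are exactly those covered by the saddle point argument.

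## 2 Notation and Preliminaries

A *non-null* set is one of positive outer Lebesgue measure. Forms have real coefficients. On $\mathbf C^n$, the product $z\cdot z$ is bilinear and $|z|$ is the Hermitian norm. The density of $\mathcal N(0,tI_n)$ is $\gamma_t$. The first lemma is classical.

**Lemma 6.** *If $p_1,\dots,p_r$ are distinct polynomials in $1/\tau$ without constant term, then the $e^{p_i}$ are linearly independent over the functions meromorphic at $\tau=0$. In particular, the functions $e^{ms+vs^2/2}$, for distinct $(m,v)\in\mathbf C^2$, are linearly independent over $\mathbf C[s]$.*

*Proof.* Write a shortest relation as $1+\sum_{i\ge2}c_ie^{p_i-p_1}=0$ and differentiate. Each new coefficient $c_i'+(p_i-p_1)'c_i$ is nonzero, because $c_i'/c_i$ has at most a simple pole while $(p_i-p_1)'$ has a pole of order at least two. This is a shorter relation. For the last statement take $\tau=1/s$. □

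**Lemma 7.** *If an MGF equals $\sum_{i\le k}w_ie^{\ell_i+q_i}$, with $w_i\ge0$, linear forms $\ell_i$ and quadratic forms $q_i$, then it is the MGF of a $k$-mixture.*

*Proof.* Merge equal exponents and drop zero weights. We must show that $q_i\ge0$. Otherwise choose $u$ at which the pairs $(\ell_i(u),q_i(u))$ are distinct and $q_*=\min_i q_i(u)<0$. As $s\to\infty$, $M(isu)$ is $e^{-q_*s^2}$ times the sum of a nonzero trigonometric polynomial and $o(1)$. This contradicts $|M(isu)|\le1$. □

**Lemma 8.** *Let $N$ be entire and real on $\mathbf R^n$, with $|N(z)|\le Ce^{c|z|^2}$. For $t>2c$ put*
$$I_t(\theta)=\mathrm E\,N(\theta+iZ/\sqrt t),\qquad f_t(x)=\gamma_t(x)I_t(x/t).$$
*Then $f_t$ is real and $\int e^{u\cdot x}f_t(x)\,dx=e^{t|u|^2/2}N(u)$.*

*Proof.* Reality follows from the symmetry of $Z$. Completing the square turns the integral into $e^{t|u|^2/2}\,\mathrm E\,N(u+(Z'+iZ)/\sqrt t)$, where $Z'$ is an independent copy of $Z$. It converges absolutely. The law of $Z'+iZ$ is invariant under multiplication by unit complex numbers, so the mean value property finishes the proof. □

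## 3 The Components as Functions of the Direction

**Lemma 9.** *Let $M$ be entire and real on $\mathbf R^n$. Suppose that $s\mapsto M(su)$ is the MGF of a $k$-mixture for all $u$ in a non-null set $U\subseteq\mathbf R^n$. Then there are $r\le k$ and a polynomial $\Delta\not\equiv0$ with the following properties.*

*(a) For $u\in\mathbf C^n$ with $\Delta(u)\ne0$,*
$$M(su)=\sum_{i=1}^rw_i\,e^{m_is+v_is^2/2},\tag{2}$$
*with $w_i\ne0$ and distinct pairs $(m_i,v_i)$. The triples $(w_i,m_i,v_i)$ are locally holomorphic in $u$.*

*(b) Suppose that $\Delta\not\equiv0$ on the line $z_0+\mathbf Cz_1$. For some integer $e\ge1$, the triples at $z_0+\tau^ez_1$ can be numbered so that, at $\tau=0$, each $w_i$ is meromorphic and each $m_i,v_i$ is holomorphic.*

*(c) Every polynomial over $\mathbf Q$ in the pairs $(m_i,v_i)$ that is invariant under permuting the pairs is a real polynomial in $u$. If the weights for $u\in U$ lie in a fixed finite set, then the $w_i$ are constant, and invariance under weight-preserving permutations suffices.*

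The proof is in Appendix B. By Lemma 6, replacing $u$ by $cu$ multiplies $m_i$ by $c$ and $v_i$ by $c^2$. This determines the degrees of the polynomials in (c).

*Proof of Theorem 4.* In both cases $u\cdot X$ is a $k$-mixture for a non-null set of $u$. This set contains a basis, so $M$ is entire and Lemma 9 applies.

In case (b), Lemma 9(c) makes each $m_i$ a linear form and each $v_i$ a quadratic form. Now apply Lemma 7.

In case (a), there is a ball in $\mathbf R^n$ on which the triples are analytic, and such that the given pairs $(u,u')$ with $u$ in the ball still form a non-null set. Fix such a pair. The bivariate mixture expresses $M(s(u+\tau u'))$ with constant positive weights, means affine in $\tau$, and variances quadratic in $\tau$. Its projected components are distinct for all but finitely many $\tau$. By Lemma 6, each analytic triple agrees with one of these for uncountably many small $\tau$, and hence for all small $\tau$. Therefore
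$$\partial_{u'}w_i(u)=\partial_{u'}^2m_i(u)=\partial_{u'}^3v_i(u)=0 .$$
These expressions are analytic in $(u,u')$ and vanish on a non-null set, so they vanish identically. Thus the $w_i$ are positive constants and the $m_i+v_i/2$ are polynomials of degree at most two. These polynomials are real on a non-null set, so their coefficients are real. Set $s=1$ in (2), continue analytically, and apply Lemma 7. □

## 4 From Projections to a Density

**Definition 2.** Let $N$ be as in Lemma 8, with $N(0)=1$. Call $N$ *regular* if every real unit vector $u_0$ has a complex neighborhood on which
$$N(su)=\sum_{i=1}^rw_i(u)\,e^{sa_i(u)+s^2b_i(u)}\qquad(s>0),$$
where:

1. the functions $w_i,a_i,b_i$ are holomorphic, and at real points they are real with $w_i\ge0$;
2. if $w_i(u_0)=0$, then $w_j(u_0)>0$ and $b_j(u_0)>b_i(u_0)$ for some $j$.

**Lemma 10.** *If $N$ is regular, then $f_t>0$ everywhere for all large $t$.*

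The proof is in Appendix C.

*Proof of Theorem 2.* Let $\mu_j(u)$ be the $j$th moment of $G_u$. For each real $u$ we have $|\mu_j(u)|\le(C_u\sqrt j)^j$ for all $j\ge1$. By Baire's theorem, one constant works on some cube. Bernstein's growth bound for polynomials, applied in each coordinate, extends the estimate to the complex unit ball at the cost of a factor $C^j$. So $M=\sum_j\mu_j/j!$ is entire, with $|M(z)|\le Ce^{c|z|^2}$. We use Lemma 8 with $N=M$.

(a) It suffices to show that $M$ is regular. Apply Lemma 9(b) with $z_0=u_0$, and take the constant term in $\tau$ of (2). This writes $M(su_0)$ as a combination of the functions $e^{m_i(0)s+v_i(0)s^2/2}$ with coefficients in $\mathbf C[s]$. By Lemma 6, all $k$ pairs of $G_{u_0}$ occur among the $r\le k$ limiting pairs. Hence $r=k$ and the limiting pairs are distinct.

Choose $\nu\in\mathbf Q$ so that the numbers $T_i=m_i+\nu v_i$ have distinct limits. By Lemma 9(c),
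$$\Pi(T)=\prod_i(T-T_i)\qquad\text{and}\qquad\Pi_1(T)=\sum_iv_i\prod_{j\ne i}(T-T_j)$$
have coefficients polynomial in $u$. The roots of $\Pi$ are simple at $u_0$. So $T_i$, $v_i=\Pi_1(T_i)/\Pi'(T_i)$ and $m_i$ extend holomorphically near $u_0$. By Lemma 6 there are $k$ values of $s$ at which (2) is an invertible linear system for the weights, so the weights extend as well. At real points the resulting triples are those of $G_u$, again by Lemma 6. Thus $M$ is regular.

(b) On $|\theta|\le1$ we have $I_t\to M>0$ uniformly. For $|\theta|\ge1$ and $x=t\theta$, we have $|I_t(\theta)|\le C'e^{c|\theta|^2}$ and $\gamma_t(x)=2^{n/2}e^{-t|\theta|^2/4}\gamma_{2t}(x)$. So $f_t\ge-\epsilon\gamma_{2t}$ for large $t$, and $(1-\epsilon)f_t+\epsilon\gamma_{2t}$ is the required density. □

*Proof of Theorem 3.* Let $N(u)=\frac1k\sum_ie^{\lambda_i(u)}$. If the distribution exists, expanding $e^{-t|u|^2/2}M(u)$ along rays shows that $\sum_i\lambda_i^j$ is a form of degree $j$. By Newton's identities, $h$ is a homogeneous polynomial.

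Conversely, let $h$ be a homogeneous polynomial. Its roots at complex $z$ are $O(|z|)$, so $N$ extends to an entire function of exponential type, and Lemma 8 applies for every $t>0$.

We use the Lax conjecture, proved in [7, 9]: a real form of degree $k$ in $(T,x,y)$ that is monic in $T$, and real-rooted in $T$ for all real $x,y$, equals $\det(TI-xA-yB)$ for some real symmetric $k\times k$ matrices $A,B$. Apply it to $h(T,x\theta+y\zeta)$ for real $\theta,\zeta$. Then
$$g(s):=N(\theta+is\zeta)=\tfrac1k\operatorname{tr}e^{A+isB},\qquad\|B\|=\max_i|\lambda_i(\zeta)| .$$
The function $g$ has exponential type at most $\|B\|$. For real $s$, the Lie product formula and Hölder's inequality for traces give $|g(s)|\le g(0)$. Bernstein's inequality therefore gives $|g''|\le\|B\|^2g(0)$ on the real line. Since $g'(0)$ is imaginary, $\operatorname{Re}g(1)\ge g(0)(1-\|B\|^2/2)$. Averaging over $\zeta=Z/\sqrt t$,
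$$I_t(\theta)\ge N(\theta)\Big(1-\frac{\mathrm E\max_i\lambda_i(Z)^2}{2t}\Big)\ge0 .$$
The last assertion follows from Lemma 6 in generic directions. □

For $\lambda_{1,2}=\pm|u|$, the theorem allows $t=n/2$. Here $I_t(0)=\mathrm E\cos(|Z|/\sqrt t)$, and positivity persists as $t$ grows. So $t\ge(4/\pi^2-o(1))n$ is necessary, and the constant $\frac12$ cannot be lowered below $4/\pi^2$.

## 5 The Two-Component Problem

### 5.1 Existence

*Proof of Theorem 1(b) and (c).* The table in Section 1.2 displays $N(su)$ in the form required by Definition 2. In type I the wider component always has positive weight. In type II, suppose that the weight with sign $-$ vanishes at $u_0$. Then $L(u_0)>0$, so this component is the narrower one. For the sign $+$, apply the condition at $-u_0$. Thus $N$ is regular.

By Lemma 10, $e^{t_0|y|^2/2}N(y)$ is the MGF of some $Y\in\mathbf R^d$ for some $t_0$. For large $t$, adding a suitable independent Gaussian to $A^TY$ gives the stated MGF. Along each line this MGF is a convex combination of two Gaussian MGFs. This proves (b).

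Now suppose that the distribution is a finite mixture. If $N$ has type I and $S^2\equiv P$, then (c) holds with $B=S$. Otherwise a generic projection has two distinct components of positive weight. By Lemma 6, their weights are constant and their means and variances are polynomials. In type I this gives $P=B^2$ and $S=\omega B$. In type II it makes $(\kappa+L)^2Q$ the square of a polynomial, which is impossible. □

### 5.2 Three obstructions

Let $M=e^{\ell+q}N$ be an MGF. Exponential tilting followed by a translation shows that, for each real $z$,
$$\zeta\mapsto e^{q(\zeta)}N(z+\zeta)/N(z)\quad\text{is an MGF.}\tag{3}$$

**Lemma 11.** *Suppose that $N(Ru_0)=1$ for all $R$, and that $N(Ru_0+\zeta/R)\to\Psi(Q_0(\zeta),S_0(\zeta))$ as $R\to\infty$, for all $\zeta$ in a subspace. Here $Q_0$ is a quadratic form and $S_0$ a linear form on that subspace, with $S_0^2\le Q_0$. Then $Q_0$ has rank at most one.*

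*Proof.* By (3) and the continuity theorem, the limit is the MGF of a random vector $Y$. Each $\zeta\cdot Y$ takes only the values $\pm\sqrt{Q_0(\zeta)}$. So any point $y$ in the support of $Y$ satisfies $Q_0(\zeta)=(\zeta\cdot y)^2$ for all $\zeta$. □

For example, $e^{|u|^2}\Psi\big(u_3^2(u_1^2+u_2^2),0\big)$ defines a consistent family that no amount of noise makes positive. So Theorem 2(a) fails without its hypothesis.

**Lemma 12.** *Let $N=\Psi(P,S)$, where $P$ is a quartic form and $S$ is a quadratic form with $S^2\le P$. If $P(u_0)=0$ for some $u_0\neq0$, then one of the following holds:*

*(i) $P$ and $S$ are invariant under translations along $u_0$;*

*(ii) $P=B^2$ and $S=\omega B$, for a quadratic form $B$ and a constant $|\omega|\le1$;*

*(iii) $P=L^2Q$, for a linear form $L\not\equiv0$ and a quadratic form $Q$.*

This is the most delicate step, because the negative mass need not be visible in the limit of Lemma 11. The proof is in Appendix D.

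**Lemma 13.** *Suppose that, for $u$ near $u_0$ and all real $s$,*
$$M(su)=e^{s\phi_1(u)+s^2\phi_2(u)}\Big(w(u)+(1-w(u))\,e^{-sD_1(u)-s^2D_2(u)}\Big),$$
*where all the functions are real analytic, $0\le w\le1$, $w(u_0)=0$ and $w\not\equiv0$. Then either $D_2(u_0)<0$, or $D_1$, $D_2$ and $\nabla D_2$ all vanish at $u_0$.*

*Proof.* Suppose not. Put $h=|s|^{-3/2}$ and $u_j=u_0+jh\eta$ for $j=1,2,3$. For an open set of $\eta$ and one sign of $s$, we have
$$sD_1(u_j)+s^2D_2(u_j)\ge c|s|^{1/2}\qquad\text{as }|s|\to\infty .$$
This is clear if $D_2(u_0)>0$. If $D_2(u_0)=0\ne D_1(u_0)$, give $s$ the sign of $D_1(u_0)$. In the remaining case take $\eta\cdot\nabla D_2(u_0)>0$.

Choose $\eta$ in this set so that $w(u_0+h\eta)\sim c'h^p$, with $c'>0$ and $p\ge1$. The second difference of $s\phi_1+s^2\phi_2$ along $u_1,u_2,u_3$ is $O(s^2h^2)=o(1)$. Hence
$$\frac{M(su_2)^2}{M(su_1)M(su_3)}\to\Big(\frac43\Big)^p>1,$$
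which contradicts the convexity of $\log M$. □

### 5.3 Classification

*Proof of Theorem 1(a).* Assume that $X$ is not a 2-mixture, and apply Lemma 9. If $r=1$ then $X$ is Gaussian, so $r=2$. Write
$$m_{1,2}=\ell\pm a,\qquad v_{1,2}/2=q\pm b,\qquad w_{1,2}=(1\pm\omega)/2 .$$
Then $\ell$, $q$, $Q=a^2$, $C=ab$ and $P=b^2$ are forms of degrees $1,2,2,3,4$, with $C^2=QP$. At real $u$ with $\Delta(u)\ne0$, the numbers $a,b,\omega$ are real and $|\omega|<1$. In particular $Q,P\ge0$.

The entire function $N=e^{-\ell-q}M$ satisfies
$$N(su)=\cosh(as+bs^2)+\omega\sinh(as+bs^2)=1+\omega a\,s+(\omega b+Q/2)s^2+\cdots .$$
So $\omega a$ is a linear form and $\omega b$ is a quadratic form.

**Case 1: $Q=l^2$ has rank one.** Then $l$ divides $C$, so we can label the components to make $a=l$ and $b=C/l$ polynomials. The linear form $\omega a$ is bounded by $|l|$, so $\omega$ is constant. By Lemma 7, $X$ is a 2-mixture, contrary to assumption.

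**Case 2: $Q$ has rank at least two.** Then $Q$ is irreducible over $\mathbf R$. So $C=LQ$ for a linear form $L$, and $b=La$. With $S=\omega a$ and $\kappa=1$ we obtain
$$N=\Psi\big((\kappa+L)^2Q,(\kappa+L)S\big),\qquad S^2\le Q,\quad\operatorname{rank}Q\ge2,\quad\kappa+L\not\equiv0 .\tag{4}$$

We show that (4), with either $\kappa=0$ or $\kappa=1$, leads to type II. If $Q(u_0)=0$, then $S(u_0)=0$ and
$$N(Ru_0+\zeta/R)\to\Psi\big(L(u_0)^2Q(\zeta),\,L(u_0)S(\zeta)\big).$$
Lemma 11 forces $L(u_0)=0$. So $Q,L,S$ descend to $\mathbf R^n/\ker Q$, where $Q$ is positive definite.

Next suppose that $S(u_0)=\sqrt{Q(u_0)}>0$. Apply Lemma 13 with
$$w=\tfrac12(1-S/\sqrt Q),\qquad D_1=-2\kappa\sqrt Q,\qquad D_2=-2L\sqrt Q .$$
Here $w\not\equiv0$ because $Q$ is not a square. The second alternative of the lemma would give $\kappa+L\equiv0$. Hence $L(u_0)>0$, as type II requires.

**Case 3: $Q=0$.** Then $N=\Psi(P,S)$ with $S=\omega b$ and $S^2\le P$. Apply Lemma 12 at each nonzero zero of $P$. Alternative (ii) is excluded by Lemma 7.

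Under alternative (iii), $P=L^2Q'$, and $S^2\le P$ gives $S=LS'$ with $S'^2\le Q'$. If $Q'$ has rank at most one, we are back in (ii). Otherwise we have (4) with $\kappa=0$, which leads to type II.

There remains the possibility that (i) holds at every zero. Then the zeros form a subspace, $P$ and $S$ descend to the quotient, and $P$ is positive definite there. Suppose that $S(u_0)=-\sqrt{P(u_0)}<0$. Lemma 13, with $w=\frac12(1+S/\sqrt P)$ and $D_2=2\sqrt P$, forces $w\equiv0$ near $u_0$. Then $P=S^2$ and $N=e^S$, so $X$ is Gaussian. This is excluded, so $N$ has type I. □

## A Conclusion

Theorem 1 lists all 2-sliced distributions up to Gaussian noise. Three questions remain. What is the least amount of noise for a given function of type I or II? For $k\ge3$, which collisions of components can occur without the extra Gaussian of Theorem 2(b)? Does Theorem 4(a) have a robust version with polynomial bounds?

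## B Algebraicity Lemma

*Proof of Lemma 9.* Let $\mathbf F\subset\mathbf R$ be the countable field generated by the Taylor coefficients of $M$, together with the finite set of weights if one is given. Since $U$ is non-null, it contains a point $u^*$ whose coordinates are algebraically independent over $\mathbf F$. Let $(w_i,m_i,v_i)_{i\le r}$ be the distinct components at $u^*$.

Comparing coefficients, (2) at $u^*$ is a sequence of identities
$$\sum_iw_iH_j(m_i,v_i)=\mu_j(u^*),\qquad H_j\in\mathbf Z[m,v],\quad\mu_j\in\mathbf F[u].$$
An automorphism of $\mathbf C$ fixing $\mathbf F(u^*)$ preserves these identities, so by Lemma 6 it permutes the triples. A number with a finite orbit under all such automorphisms is algebraic over $\mathbf F(u^*)$, and a fixed number lies in $\mathbf F(u^*)$. Hence the triples are algebraic over $\mathbf F(u^*)\cong\mathbf F(u)$, and the invariants in (c) are rational functions of $u$.

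(a) Write all $3r$ numbers as polynomials over $\mathbf F(u)$ in a primitive element $\beta$, with monic minimal polynomial $p(u,T)$. Do the same for the inverses of the $w_i$, of $\partial_Tp(u,\beta)$, and of one nonzero coordinate of $(m_i-m_j,v_i-v_j)$ for each $i\ne j$. Let $\Delta$ be a common denominator of these polynomials and of $p$.

All these elements lie in the ring $\mathbf F[u,1/\Delta][T]/(p)$. A point $u$ with $\Delta(u)\ne0$, together with a root of $p(u,\cdot)$, defines a homomorphism from this ring to $\mathbf C$. It preserves the identities above and sends units to nonzero numbers. This gives (2), with nonzero weights and distinct pairs. The root is simple, so it is locally holomorphic in $u$.

(b) By Puiseux's theorem, for a suitable $e$ the root is meromorphic in $\tau$, and hence so are the triples. Group the indices by the principal part of $(m_i,v_i)$ at $\tau=0$. For all but finitely many $s$, different groups give different principal parts of $m_is+v_is^2/2$, and only the group without a pole gives zero.

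The left side of (2) is holomorphic at $\tau=0$. So by Lemma 6, the sum of $w_ie^{m_is+v_is^2/2}$ over any group with a pole vanishes identically in $\tau$, for these $s$. Now fix a small $\tau\ne0$ and vary $s$. Since the pairs are distinct and the weights nonzero, this contradicts Lemma 6. Thus no group has a pole.

(c) Write an invariant as $A/B$ in lowest terms. If $B$ is not constant, there is $z_0\in\mathbf C^n$ with $B(z_0)=0\ne A(z_0)$. The invariant is then unbounded near $z_0$ on a generic line through $z_0$, contradicting (b). If the weights lie in a fixed finite set, they belong to $\mathbf F$. They are then constant, and the automorphisms above induce only weight-preserving permutations. □

## C Positivity Lemma

*Proof of Lemma 10.* Fix a unit vector $u_0$. Choose $\delta>0$ so that the representation in Definition 2 holds near the closed complex ball of radius $4\delta$ about $u_0$. Let $u$ be a real unit vector within $\delta$ of $u_0$, let $s\ge1$, and put $\lambda=ts^2$. All estimates below are for $t\to\infty$, uniformly in $u$ and $s$. We have
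$$I_t(su)=\Big(\frac\lambda{2\pi}\Big)^{n/2}\int N\big(s(u+i\eta)\big)e^{-\lambda|\eta|^2/2}\,d\eta .$$
On $|\eta|>\delta$ we have $cs^2(1+|\eta|^2)\le\lambda|\eta|^2/8$, so this region contributes $O(e^{-\lambda\delta^2/8})$.

On $|\eta|\le\delta$, the integrand is $\sum_jw_j(u+y)e^{\lambda F_j(y)}$ at $y=i\eta$, where
$$F_j(y)=\frac{y\cdot y}2+\frac{b_j(u+y)+a_j(u+y)/s}{t}.$$
The second summand and its first two derivatives are $O(1/t)$. So $F_j$ is strictly convex on the real ball $|y|\le\delta$, and has a real critical point $y_j=O(1/t)$.

Translate the $j$th contour by $y_j$, using Stokes' theorem. On the boundary that is swept out, $\operatorname{Re}F_j\le-\delta^2/4$. The error is therefore again $O(e^{-\lambda\delta^2/8})$. On the new contour, with $\eta=\zeta/\sqrt\lambda$,
$$\lambda\big(F_j(y_j+i\eta)-F_j(y_j)\big)=-\tfrac12|\zeta|^2\big(1+O(1/t)\big).$$
Put
$$E_j=e^{\lambda F_j(y_j)}=\exp\big(s^2[\,b_j(u)+a_j(u)/s+O(1/t)\,]\big).$$
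Since $E_j\ge e^{-Cs^2}$, both errors are $o(E_j)$. Dominated convergence now gives
$$I_t(su)=\sum_j\big(w_j(u)+o(1)\big)E_j .$$

Shrink the neighborhood of $u_0$ so that the weights that are positive at $u_0$ stay bounded away from zero. By condition 2 of Definition 2, we can shrink it further and choose $s_0$, independent of $t$, with the following property. For $s\ge s_0$ and large $t$, each $E_i$ with $w_i(u_0)=0$ is at most some $E_j$ with $w_j(u_0)>0$. Since $w_i\ge0$, it follows that $I_t(su)>0$.

Finitely many such neighborhoods cover the sphere. So, for large $t$, $I_t>0$ outside a fixed ball. On that ball $I_t\to N>0$ uniformly. □

## D Quartic Zero Lemma

*Proof of Lemma 12.* Choose coordinates $u=(r,\zeta)$ with $u_0=(1,0)$. Since $S^2\le P$ and $P(u_0)=0$,
$$P=r^2P_2(\zeta)+rP_3(\zeta)+P_4(\zeta),\qquad S=rS_1(\zeta)+S_2(\zeta),\qquad S_1^2\le P_2 .$$
As $N(R,\zeta/R)\to\Psi(P_2,S_1)$, Lemma 11 shows that $P_2$ has rank at most one. If $P_2=0$, then $S_1=0$, and $P\ge0$ forces $P_3=0$. This is (i).

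Otherwise write $\zeta=(\alpha,y)$ with $P_2=\alpha^2$. Then $S_1=\omega\alpha$ with $|\omega|\le1$. Also $P_3$ vanishes on $\alpha=0$, so $P_3=2\alpha b$ for a quadratic form $b(\alpha,y)$. With $B=r\alpha+b$,
$$P=B^2+\tilde P(\alpha,y),\qquad S=\omega B+\tilde S(\alpha,y).$$
When $\alpha\ne0$ we can choose $r$ to make $B=0$, so $\tilde S^2\le\tilde P$. If $\tilde P\equiv0$, we have (ii). Assume from now on that $\tilde P\not\equiv0$.

**Step 1: an integral formula.** Let $J(\tau,p)=\sum_{m\ge0}(p(1-\tau^2)/4)^m/m!^2$. The MGF of the uniform distribution on the unit sphere of $\mathbf R^3$, evaluated at $(B,\sqrt p,0)$, gives
$$\frac{\sinh\sqrt{B^2+p}}{\sqrt{B^2+p}}=\frac12\int_{-1}^1e^{\tau B}J(\tau,p)\,d\tau .$$
Integrating this in $p$ gives a formula for $\cosh\sqrt{B^2+p}$. An integration by parts in $\tau$ handles the factor $\omega B$. Together these yield
$$\Psi(B^2+p,\ \omega B+\sigma)=\cosh B+\omega\sinh B+\int_{-1}^1e^{\tau B}K\,d\tau,\tag{5}$$
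where
$$K=\frac14\int_0^pJ(\tau,p')\,dp'-\frac\omega2\partial_\tau J+\frac\sigma2J .$$

Substitute $p=\tilde P$ and $\sigma=\tilde S$. As a power series in $(\alpha,y)$, with coefficients polynomial in $\tau$,
$$K=\tfrac12\tilde S+\tfrac14(1+\omega\tau)\tilde P+(\text{terms of degree at least }6).\tag{6}$$
Let $\alpha^jK_j(\tau,y)$ be the lowest nonzero term of $K$ in powers of $\alpha$. By (6), $j\le4$. Moreover $K_j(\tau,0)$ is zero for $j=0,1,3$, constant for $j=2$, and affine in $\tau$ for $j=4$. In every case,
$$\partial_\tau^jK_j(\tau,0)=0 .\tag{7}$$

**Step 2: the mass between the two components.** By (3), for $h>0$ the function
$$H_h(\xi,y)=e^{q(0,h\xi,y)}N(1/h,h\xi,y)$$
is the MGF of a random vector $(T,Y)$. Here $B=\xi+b(h\xi,y)$. So (5) gives
$$H_h=A_+(h\xi,y)e^\xi+A_-(h\xi,y)e^{-\xi}+\int_{-1}^1e^{\tau\xi}F(\tau,h\xi,y)\,d\tau,$$
where $A_\pm$ are entire and $F=e^{q(0,\alpha,y)+\tau b(\alpha,y)}K$. The lowest term of $F$ in powers of $\alpha$ is $\alpha^jF_j$, with
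$$F_j(\tau,y)=e^{q(0,0,y)+\tau b(0,y)}K_j(\tau,y).$$

Let $\psi(\tau)=(1-\tau^2)^6\chi(\tau)^2$ for a real polynomial $\chi$, and put
$$\Gamma_h(y)=\mathrm E\big[\psi(T)e^{y\cdot Y}\big]=\psi(\partial_\xi)H_h\big|_{\xi=0}.$$
The operation on the right sends $\xi^me^{\tau\xi}$ to $\psi^{(m)}(\tau)$. Since $\psi$ vanishes to order six at $\pm1$, the terms $A_\pm$ contribute $O(h^6)$. Hence, as $h\to0$,
$$h^{-j}\Gamma_h(y)\to\Gamma(y)=\int_{-1}^1\psi^{(j)}F_j\,d\tau=(-1)^j\int_{-1}^1\psi\,\partial_\tau^jF_j\,d\tau .$$

By (7), $\Gamma(0)=0$. Since $\psi\ge0$, Cauchy–Schwarz gives $\Gamma_h(y)^2\le\Gamma_h(0)\Gamma_h(2y)$. Therefore $\Gamma\equiv0$. Squares span all polynomials, so $\partial_\tau^jF_j\equiv0$.

**Step 3: divisibility.** As $F_j\not\equiv0$, we must have $j\ge1$. By (6), $\alpha$ divides both $\tilde P$ and $\tilde S$. Only finitely many terms of the series for $K$ then contribute to $K_j$, so $K_j$ is a nonzero polynomial.

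But $F_j$ is also a polynomial in $\tau$. This forces $b(0,y)=0$ on a dense set of $y$, so $\alpha$ divides $b$, and hence $B$. Finally, $\tilde P\ge0$ implies that $\alpha^2$ divides $\tilde P$. So $\alpha^2$ divides $P$, which is (iii). □

## E Distance from Mixtures

We use Gauss quadrature, a standard tool for univariate mixtures (see [13]), with weights that depend on the direction.

*Proof of Theorem 5.* Let $Y$ be uniform on $\{\pm1\}^n$, let $R=\sqrt n$, and let $k=10^4n$. Let $g$ be the density of $Y+\mathcal N(0,49I_n)$. We first approximate $g$ by a $(k+1)$-sliced density.

Let $x_i$ and $\pi_i$ be the nodes and weights of the $k$-point Gauss quadrature for $\mathcal N(0,1)$. This rule is symmetric, is exact up to degree $2k-1$, never overestimates an even moment, and has $|x_i|\le2\sqrt k$. For a unit vector $u$, set
$$w_i(u)=\pi_i\sum_{d<k}\frac{\mathrm E(u\cdot Y)^d}{d!}\mathrm{He}_d(x_i),\qquad\text{where }\ e^{xy-y^2/2}=\sum_d\mathrm{He}_d(x)\frac{y^d}{d!}.$$

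Cauchy's estimate on $|y|=\sqrt k$ gives $|\mathrm{He}_d(x_i)|/d!\le e^{2.5k}k^{-d/2}$. For real $|y|\le R$, the terms with $d\ge k$ therefore total at most $2e^{2.5k}100^{-k}$, while the full series is at least $e^{-0.03k}$. So $w_i(u)>0$. By exactness, $\sum_iw_i(u)\delta_{x_i}$ has the same moments as $u\cdot(Y+Z)$ in all degrees below $k$.

Let $c_{dp}=\sum_i\pi_i\mathrm{He}_d(x_i)x_i^p$ for $d<k$. This vanishes unless $p-d$ is even and nonnegative. Hence the function $\sum_iw_i(u/|u|)e^{x_i|u|}$ extends to
$$N(z)=\sum_{d<k}\frac{\mathrm E(z\cdot Y)^d}{d!}\sum_p\frac{c_{dp}}{p!}(z\cdot z)^{(p-d)/2}.$$
Cauchy–Schwarz gives $|c_{dp}|\le\sqrt{d!\,2^pp!}$. The inner sum is thus at most
$$2^{d/2}\sum_m\frac{(\sqrt2|z|)^m}{\sqrt{m!}}\le2^{(d+1)/2}e^{2|z|^2}.$$
So $N$ is entire, with $|N(z)|\le\sqrt2\,e^{R^2/2+3|z|^2}$.

The MGF $N_0$ of $Y+Z$ satisfies $|N_0(z)|\le e^{R^2/2+|z|^2}$, and $N-N_0$ vanishes to order $k$ at the origin. Schwarz's lemma, applied to $s\mapsto(N-N_0)(sz)$ on $|s|\le2$, gives
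$$|N(z)-N_0(z)|\le3\cdot2^{-k}e^{R^2/2+12|z|^2}.$$
Lemma 8 with $t=48$ now yields $|f_{48}-g|\le\delta\gamma_{96}$, where $\delta=3e^{R^2/2}2^{n-k}\le2^{-n}$. Therefore
$$\frac{f_{48}+\delta\gamma_{96}}{1+\delta}\ \ge\ \frac g{1+\delta}.$$
The left side is a $(k+1)$-sliced probability density, within statistical distance $\delta$ of $g$.

It remains to separate $g$ from mixtures. It is the $n$-fold product of a non-Gaussian density $g_1$. Let $\rho$ be the supremum of $\int\sqrt{g_1\phi}$ over univariate Gaussian densities $\phi$. This integral is continuous in the parameters of $\phi$, is always less than one, and tends to zero as the parameters leave compact sets. So $\rho<1$.

Under a nondegenerate Gaussian $G$ on $\mathbf R^n$, each coordinate is Gaussian given the earlier ones. Integrating one coordinate at a time gives $\int\sqrt{gG}\le\rho^n$. Degenerate Gaussians are singular and contribute nothing. So a mixture $F=\sum_ia_iG_i$ with at most $\rho^{-n}$ components satisfies
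$$\int\min(g,F)\le\int\sqrt{gF}\le\rho^n\sum_i\sqrt{a_i}\le\rho^{n/2}.$$
Its statistical distance from our sliced density is at least $1-\rho^{n/2}-2^{-n}$. □
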